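# The exact inertial range of the alternating inertial forward-backward-forward algorithm for convex minimization and its application to image restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the alternating inertial forward-backward-forward algorithm, with its self-adaptive stepsize rule of parameter $\mu\in(0,1)$, for minimizing $f+g$ in a real Hilbert space. Here $f$ is convex with a Lipschitz continuous gradient, $g$ is proper, convex and lower semi-continuous, and a minimizer exists. We prove that the algorithm converges weakly on all such problems, for all inertial parameters in $[0,\alpha]$, if and only if
$$\alpha^2+\mu^2(1+\alpha)^2\le\begin{cases}4(1-\mu^2),&\mu^2\le 1/2,\\ \mu^{-2},&\mu^2>1/2.\end{cases}$$
For every larger $\alpha$ it has a cycle of length four on a strongly convex problem in $\mathbb R^6$. When $f$ is a least squares term, as in image restoration, the exact condition becomes $\alpha<2$ for every $\mu$, and the objective error at the proximal points is then $o(1/n)$.

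**Keywords:** *Convex minimization problem, forward-backward-forward algorithm, alternating inertia, self-adaptive stepsize, periodic orbit, image restoration problem.*

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the problem
$$\text{find } x^*\in H \text{ such that } F(x^*)=\min_{x\in H}F(x),\qquad F=f+g, \tag{1}$$
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, convex and lower semi-continuous. It is the case $A=\nabla f$, $B=\partial g$ of the monotone inclusion $0\in(A+B)x^*$. For such inclusions, Tseng [2] introduced the forward-backward-forward step
$$y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n),$$
with $w_n=x_n$.

Mu and Peng [3] proposed using inertia in the proximal point algorithm only at every second step:
$$w_n=\begin{cases}x_n,&n\text{ even},\\ x_n+\alpha_n(x_n-x_{n-1}),&n\text{ odd}.\end{cases}\tag{2}$$
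Iutzeler and Hendrickx [4] studied this idea for averaged operators and noted that it amounts to alternating relaxation. Iutzeler and Malick [5] obtained a descent property for the proximal gradient version with $\alpha_n\le1$ and stepsizes at most $1/L$. Shehu and Iyiola [6] combined (2) with self-adaptive projection methods for variational inequalities.

In 2025, Altıparmak [1] combined (2) with Tseng's step and a self-adaptive stepsize of parameter $\mu$. The weak convergence theorem of [1] assumes
$$0\le\alpha_n\le\alpha<\frac{1-\mu}{1+\mu}.\tag{3}$$
The algorithm is then applied to problem (1) and to $\ell_1$-regularized image restoration. Both applications inherit (3) from the monotone theory, although their operators are subdifferentials and, in the second, $f$ is quadratic.

We ask how much inertia each of these two applications really permits. Put
$$\rho=\rho(\mu)=\begin{cases}4(1-\mu^2),&\mu^2\le1/2,\\ \mu^{-2},&\mu^2>1/2,\end{cases}\qquad
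\alpha^*=\alpha^*(\mu)=\frac{\sqrt{(1+\mu^2)\rho-\mu^2}-\mu^2}{1+\mu^2},$$
so that $\alpha^*$ is the positive root of
$$a^2+\mu^2(1+a)^2=\rho.\tag{4}$$
The exact condition for convergence on all solvable problems (1) is $\alpha\le\alpha^*(\mu)$ (Theorems 10 and 12). For least squares terms $f$ it is $\alpha<2$, whatever the value of $\mu$ (Theorem 14).

**Table 1.** Upper limits for the inertial parameter.

| $\mu$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Bound (3) of [1] | 0.818 | 0.538 | 0.333 | 0.176 | 0.053 |
| Exact, problem (1) | 1.968 | 1.724 | 1.297 | 0.743 | 0.212 |
| Exact, least squares (endpoint excluded) | 2 | 2 | 2 | 2 | 2 |

Some related work should be noted. The principle that short steps can pay for long ones is known for gradient descent [7] and for the relaxed proximal point algorithm [8], where the stepsizes are prescribed. Sharp parameter ranges were recently found for other splitting methods [9, 10] by means of planar rotations, which are not available in problem (1). Our cycles are built by convex interpolation, an approach taken from [11, 12]. The energy in Section 5 is essentially the forward-backward envelope of Patrinos and Bemporad [13], used here without assuming $\lambda_nL<1$.

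Section 2 collects auxiliary facts. Section 3 proves convergence and Section 4 proves that the bound is sharp. Section 5 treats image restoration.

## 2. Preliminaries

For $\lambda>0$ we write $\operatorname{prox}_{\lambda g}=(I+\lambda\partial g)^{-1}$. The first three lemmas are standard.

**Lemma 1** (Baillon–Haddad, see [14]). If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then for all $x,y\in H$,
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2.$$

**Lemma 2** (Opial, see [14]). Let $\emptyset\ne C\subset H$. Suppose that $\lim\|w_n-p\|$ exists for each $p\in C$ and that all weak sequential cluster points of $\{w_n\}$ lie in $C$. Then $\{w_n\}$ converges weakly to a point of $C$.

**Lemma 3** [14]. If nonnegative numbers satisfy $a_{n+1}\le a_n-b_n+c_n$ and $\sum c_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.

The next lemma is a variant of the interpolation theorem of [11] for strict data.

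**Lemma 4.** Let $(z_i,s_i,\phi_i)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ be finitely many triples such that
$$\phi_j>\phi_i+\langle s_i,z_j-z_i\rangle\qquad(i\ne j).$$
Then there is a strongly convex $C^\infty$ function $f$ with Lipschitz gradient such that $\nabla f(z_i)=s_i$ for all $i$.

**Proof:** The functions
$$\ell_i(x)=\phi_i+\langle s_i,x-z_i\rangle+\tfrac\epsilon2\|x-z_i\|^2-\tfrac\epsilon2\|x\|^2$$
are affine. For small $\epsilon>0$ we have $\ell_j(z_j)>\ell_i(z_j)$ whenever $i\ne j$. Hence $\ell=\max_i\ell_i$ is convex and Lipschitz, and it equals $\ell_j$ near $z_j$.

Convolve $\ell$ with a smooth probability density supported in a sufficiently small ball about $0$. The result is convex and $C^\infty$, and its gradient is Lipschitz and equals $s_j-\epsilon z_j$ at $z_j$. Adding $\frac\epsilon2\|x\|^2$ gives $f$. ∎

## 3. Main result

We work under the following conditions.

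**Condition 1:** The set $\Omega$ of minimizers of $F$ is nonempty. We write $F^*=\min F$.

**Condition 2:** $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $g:H\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous.

**Algorithm 5** ([1, Algorithm 10], without the restriction (3))

**Initialization:** Take $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$, $\alpha\ge0$ and $\alpha_n\in[0,\alpha]$. For $n\ge1$:

**Step 1:** Compute $w_n$ by (2).

**Step 2:** Compute $y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n))$.

**Step 3:** Compute $x_{n+1}=y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n))$ and
$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu\|y_n-w_n\|}{\|\nabla f(y_n)-\nabla f(w_n)\|}\right\},&\nabla f(y_n)\ne\nabla f(w_n),\\[2mm] \lambda_n,&\text{otherwise}.\end{cases}$$

We omit the stopping test of [1]. If $w_n=y_n$, this point is a minimizer and all later iterates equal it.

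**Remark 1:** Put $m=\mu^2$ and
$$d_n=w_n-y_n,\qquad e_n=\lambda_n(\nabla f(w_n)-\nabla f(y_n))=x_{n+1}-y_n,\qquad r_n=d_n-e_n.$$
Then
$$w_{n+1}=w_n-h_nr_n,\qquad h_n=\begin{cases}1,&n\text{ odd},\\1+\alpha_{n+1},&n\text{ even}.\end{cases}\tag{5}$$
The stepsizes are nonincreasing, with limit $\lambda\ge\min\{\lambda_1,\mu/L\}>0$. The stepsize rule and Lemma 1 give
$$\|e_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|d_n\|,\qquad\langle e_n,d_n\rangle\ge\frac{\|e_n\|^2}{\lambda_1L}.\tag{6}$$
We write $\Delta_n=\|d_n\|^2+\|d_{n+1}\|^2$. The symbol $o(1)$ denotes a null sequence that does not depend on the choice of $p\in\Omega$.

**Lemma 6.** Assume Condition 2. For every $x\in H$,
$$\lambda_n(F(x)-F(y_n))\ge\langle r_n,x-y_n\rangle,\tag{7}$$
$$\lambda_n(F(x)-F(y_n))\ge\langle d_n,x-y_n\rangle-\langle e_n,d_n\rangle.\tag{8}$$

**Proof:** Step 2 gives $d_n-\lambda_n\nabla f(w_n)\in\lambda_n\partial g(y_n)$, that is,
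$$\lambda_n(g(x)-g(y_n))\ge\langle d_n-\lambda_n\nabla f(w_n),x-y_n\rangle.$$
Adding $\lambda_n$ times $f(x)-f(y_n)\ge\langle\nabla f(y_n),x-y_n\rangle$ gives (7). Adding instead $\lambda_n$ times the two inequalities
$$f(x)-f(w_n)\ge\langle\nabla f(w_n),x-w_n\rangle,\qquad f(w_n)-f(y_n)\ge\langle\nabla f(y_n),d_n\rangle$$
gives (8). ∎

**Lemma 7.** Assume Conditions 1 and 2, and suppose that $\sum\|d_n\|^2<\infty$. Then $\sum(F(y_n)-F^*)<\infty$, and $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ converge weakly to the same point of $\Omega$.

**Proof:** Let $p\in\Omega$ and $h\ge1$. By (7),
$$\|w_n-hr_n-p\|^2\le\|w_n-p\|^2-2\lambda(F(y_n)-F^*)-2h\langle r_n,d_n\rangle+h^2\|r_n\|^2.\tag{9}$$
For $h=h_n$, the last two terms are $O(\|d_n\|^2)$. By Lemma 3, $\lim\|w_n-p\|$ exists and $\sum(F(y_n)-F^*)<\infty$.

Since $d_n\to0$ and $F$ is weakly lower semi-continuous, every weak sequential cluster point of $\{w_n\}$ lies in $\Omega$. Lemma 2, together with $d_n\to0$ and $e_n\to0$, completes the proof. ∎

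Define
$$(\tau,\gamma)=\begin{cases}\big(2(1-m),\,0\big),&m\le1/2,\\[1mm] \big(\frac{1-m}m,\,\frac{2m-1}m\big),&m>1/2.\end{cases}$$
In both cases $\tau>0$, $0\le\gamma\le1$ and $\tau+\gamma\ge1$.

**Lemma 8.** We have $\alpha^*(1+\alpha^*)>\tau$. Moreover, for all $u,v,z\in H$,
$$\|u\|^2\ge\rho\|v\|^2+2\tau\langle u-2v,z\rangle+2\gamma\langle u-v,z\rangle+\rho\big(m\|u-z\|^2-\|v-z\|^2\big).\tag{10}$$

**Proof:** Expanding both sides of (10) shows that their difference is $\|(1-2m)u-2(1-m)z\|^2$ if $m\le1/2$, and $\frac{1-m}m\|z\|^2$ if $m>1/2$. This proves (10).

Write $a=\alpha^*$. If $m>1/2$, equation (4) can be rewritten as $\tau=a^2+\frac{2m}{1+m}a$, which is less than $a(1+a)$.

If $m\le1/2$, then (4) gives $2\le\rho=2\tau\le a^2+\frac12(1+a)^2$. This forces $a>1/2$, and for such $a$ we have $a^2+\frac12(1+a)^2<2a(1+a)$. ∎

The analysis in [1] follows the even iterates. We follow the extrapolated points instead, so that each long step is paired with the short step before it.

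**Lemma 9.** Assume Conditions 1 and 2, and let $\alpha\le\alpha^*(\mu)$. There are $\delta>0$ and $n_0$ such that, for all odd $n\ge n_0$ and all $p\in\Omega$,
$$\|w_{n+2}-p\|^2\le\|w_n-p\|^2-\delta\Delta_n.$$

**Proof:** Let $n$ be odd and set
$$u=w_n-y_{n+1},\qquad v=d_{n+1},\qquad z=y_n-y_{n+1},\qquad e=e_{n+1}.$$
Since $w_{n+1}=x_{n+1}$, we have
$$d_n=u-z,\qquad e_n=v-z,\qquad r_n=u-v.$$
By (6), the norms of $u,v,z,e$ are $O(\sqrt{\Delta_n})$. For $a\ge0$ put $W(a)=w_{n+1}-(1+a)r_{n+1}$. Then
$$w_{n+2}=W(\alpha_{n+2}),\qquad W(a)-y_{n+1}=(1+a)e-av.$$

*The long step.* We claim that there is a fixed $\beta>\alpha^*$ such that, for all large odd $n$,
$$\|W(\beta)-y_{n+1}\|^2\le\rho\|v\|^2-2\tau\langle e,v\rangle.\tag{11}$$
For $a=\alpha^*$, equation (4) gives
$$\begin{aligned}&\rho\|v\|^2-2\tau\langle e,v\rangle-\|(1+a)e-av\|^2\\&\qquad=(1+a)^2\big(m\|v\|^2-\|e\|^2\big)+2\big(a(1+a)-\tau\big)\langle e,v\rangle.\end{aligned}$$
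Let
$$\kappa=\min\left\{(1+a)^2,\ \frac{2(a(1+a)-\tau)}{\lambda_1L}\right\},$$
which is positive by Lemma 8. By (6), $m\|v\|^2-\|e\|^2\ge-o(1)\|v\|^2$ and $\langle e,v\rangle\ge\|e\|^2/(\lambda_1L)$. Hence the expression above is at least $(\kappa m-o(1))\|v\|^2$.

For large $n$ we have $\|e\|\le\|v\|$. Replacing $a$ by a nearby $\beta>a$ therefore changes $\|(1+a)e-av\|^2$ by $O(\beta-a)\|v\|^2$, uniformly in $n$. This proves (11).

*The short step.* Set
$$\varphi=\lambda_n(F(y_n)-F(y_{n+1})),\qquad G=\lambda_n(F(y_{n+1})-F^*),\qquad c=\langle r_n,z\rangle-\varphi.$$
Then $G\ge0$ and $\varphi+G\ge0$. Inequality (7) with $x=y_{n+1}$ gives $c\ge0$. Inequality (8) at index $n+1$ with $x=y_n$, together with $\lambda_n/\lambda_{n+1}\to1$, gives
$$\varphi\ge\langle v,z\rangle-\langle e,v\rangle-o(1)\Delta_n.$$
Consequently,
$$\langle u-v,z\rangle=c+\varphi\ge c-G,\qquad\langle u-2v,z\rangle\ge c-\langle e,v\rangle-o(1)\Delta_n.$$
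By (6), $m\|u-z\|^2-\|v-z\|^2\ge-o(1)\Delta_n$. Insert these three estimates in (10), and use (11), $\tau+\gamma\ge1$ and $\gamma\le1$. We obtain
$$\|u\|^2\ge\|W(\beta)-y_{n+1}\|^2+2c-2G-o(1)\Delta_n.\tag{12}$$

*Distance to a minimizer.* For $p\in\Omega$,
$$\begin{aligned}\|w_n-p\|^2-\|W(\beta)-p\|^2={}&\|u\|^2-\|W(\beta)-y_{n+1}\|^2\\&+2\langle r_n+(1+\beta)r_{n+1},\,y_{n+1}-p\rangle.\end{aligned}$$
By (7), $\langle r_{n+1},y_{n+1}-p\rangle\ge0$ and
$$\langle r_n,y_{n+1}-p\rangle\ge\lambda_n(F(y_n)-F^*)-\langle r_n,z\rangle=G-c.$$
Together with (12), this yields
$$\|W(\beta)-p\|^2\le\|w_n-p\|^2+o(1)\Delta_n.\tag{13}$$

Next, $2\langle r_j,d_j\rangle-\|r_j\|^2=\|d_j\|^2-\|e_j\|^2$ for every $j$. Applying (9) with $h=1$ at the indices $n$ and $n+1$ gives
$$\|W(0)-p\|^2\le\|w_n-p\|^2-(1-m-o(1))\Delta_n.\tag{14}$$
Finally, $w_{n+2}=(1-\theta)W(0)+\theta W(\beta)$ with $0\le\theta=\alpha_{n+2}/\beta\le\alpha^*/\beta<1$. By convexity of the squared norm, (13) and (14) prove the lemma with $\delta=\frac12(1-m)(1-\alpha^*/\beta)$. ∎

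**Theorem 10.** Assume Conditions 1 and 2, and let $0\le\alpha_n\le\alpha^*(\mu)$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 5 converge weakly to the same minimizer of $F$, and $\sum(F(y_n)-F^*)<\infty$.

**Proof:** Summing the inequality of Lemma 9 over odd $n$ gives $\sum\|d_n\|^2<\infty$. Now apply Lemma 7. ∎

**Remark 2:** The number $a=\frac{1-\mu}{1+\mu}$ satisfies $a+\mu(1+a)=1$, so $a^2+\mu^2(1+a)^2<1<\rho$. Hence Theorem 10 strictly enlarges (3) for every $\mu$.

## 4. Sharpness of the inertial bound

In this section we fix $\mu\in(0,1)$ and $\alpha>\alpha^*(\mu)$. Indices are taken modulo 4, with $h_1=h_3=1$ and $h_2=h_4=1+\alpha$.

We first build a periodic orbit that is compatible with (5)–(8). We then realize it by Algorithm 5 in two more dimensions.

**Lemma 11.** There are $w_k,y_k,r_k\in\mathbb R^4$ and $\varphi_k\in\mathbb R$ such that, with $d_k=w_k-y_k$ and $e_k=d_k-r_k$:

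1. $w_{k+1}=w_k-h_kr_k$;
2. $\|e_k\|<\mu\|d_k\|$ and $\langle e_k,d_k\rangle>0$;
3. $\varphi_j>\varphi_k+\langle s,y_j-y_k\rangle$ whenever $j\ne k$ and $s\in\{d_k,r_k\}$.

**Proof:** Given vectors $u,v,z,e$, define half of an orbit by
$$w_1=u,\quad y_1=z,\quad r_1=u-v,\qquad w_2=v,\quad y_2=0,\quad r_2=v-e,$$
and put $w_3=(1+\alpha)e-\alpha v$ and $\nu=w_1-w_3$. Then property 1 holds for $k=1,2$. Also $d_1=u-z$, $e_1=v-z$, $d_2=v$ and $e_2=e$. We shall arrange that

- (a) $\|e_k\|^2\le m\|d_k\|^2$ and $\langle e_k,d_k\rangle\ge0$ for $k=1,2$;
- (b) $\langle s,z\rangle\ge\langle s',z\rangle$ for $s\in\{d_1,r_1\}$ and $s'\in\{d_2,r_2\}$;
- (c) $\langle s,\nu\rangle>0$ for $s\in\{d_1,r_1,d_2,r_2\}$;
- (d) $y_1$ and $y_2$ are strictly closer to $w_1$ than to $w_3$.

*A configuration in $\mathbb R^3$.* Put
$$(\omega,t)=\begin{cases}\big(2(1-m),\,\frac{1-2m}{2(1-m)}\big),&m\le1/2,\\[1mm](1,\,0),&m>1/2.\end{cases}$$
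Then $1\le\omega\le\sqrt\rho$, $\omega<\rho$ and $0\le t<1$. We may therefore choose $u,v,z,e\in\mathbb R^3$ with
$$\|v\|=1,\quad\|u\|^2=\rho,\quad\langle u,v\rangle=\omega,\quad z=tu,\quad\|e\|=\mu,\quad e\perp u,v.$$

Condition (a) is clear for $k=2$. If $m\le1/2$, direct computation gives
$$\|d_1\|^2=\frac1{1-m},\qquad\|e_1\|^2=\langle e_1,d_1\rangle=\frac m{1-m},$$
$$\langle r_1,z\rangle=\langle d_2,z\rangle=\langle r_2,z\rangle=1-2m\le\frac{1-2m}{1-m}=\langle d_1,z\rangle.$$
If $m>1/2$, then $z=0$, $\|d_1\|^2=1/m$ and $\|e_1\|^2=\langle e_1,d_1\rangle=1$. Thus (a) and (b) hold in both cases.

Since $\nu=u+\alpha v-(1+\alpha)e$, condition (c) follows from
$$\begin{aligned}\langle d_1,\nu\rangle&=(1-t)(\rho+\alpha\omega),&\langle r_1,\nu\rangle&=\rho-\omega+\alpha(\omega-1),\\ \langle d_2,\nu\rangle&=\omega+\alpha,&\langle r_2,\nu\rangle&=\omega+\alpha+(1+\alpha)m.\end{aligned}$$
For any $y$,
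$$\|y-w_3\|^2-\|y-w_1\|^2=\alpha^2+m(1+\alpha)^2-\rho+2\langle y,\nu\rangle.$$
This is positive for $y=0$ because $\alpha>\alpha^*$. It is also positive for $y=z$, because $\langle z,\nu\rangle=t(\rho+\alpha\omega)\ge0$. So (d) holds.

*Strict inequalities.* The real numbers $(u,v,z,e)=(3,\,1,\,1-\mu/2,\,\mu/2)$ satisfy (a) and (b) strictly. Append $\epsilon$ times these numbers as fourth coordinates. The inequalities in (a) and (b) add over orthogonal components, so they become strict. Conditions (c) and (d) persist for small $\epsilon>0$.

*Closing the orbit.* Let $U$ be the reflection of $\mathbb R^4$ in the perpendicular bisector of $[w_1,w_3]$, and let $U_0$ be its linear part. For $k=1,2$ put
$$w_{k+2}=Uw_k,\qquad y_{k+2}=Uy_k,\qquad r_{k+2}=U_0r_k.$$
This agrees with the earlier definition of $w_3$, and properties 1 and 2 now hold for all $k$.

Put $\varphi_2=\varphi_4=0$. Using the strict form of (b), choose $\varphi_1=\varphi_3$ with
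$$\max\{\langle d_2,z\rangle,\langle r_2,z\rangle\}<\varphi_1<\min\{\langle d_1,z\rangle,\langle r_1,z\rangle\}.$$
This gives property 3 for $\{j,k\}=\{1,2\}$. Now let $j,k\in\{1,2\}$, possibly equal. By (d), $y_{j+2}=y_j-c_j\nu$ with $c_j>0$. Hence (c) gives, for $s\in\{d_k,r_k\}$,
$$\langle s,y_{j+2}-y_k\rangle<\langle s,y_j-y_k\rangle\le\varphi_j-\varphi_k=\varphi_{j+2}-\varphi_k.$$
Thus property 3 holds for $k=1,2$. The cases $k=3,4$ follow by reflection. ∎

**Theorem 12.** Let $\mu\in(0,1)$, $\lambda_1>0$ and $\alpha>\alpha^*(\mu)$. There are a strongly convex $C^\infty$ function $f$ on $\mathbb R^6$ with Lipschitz gradient, the indicator function $g$ of a linear subspace, and starting points $x_0=x_1$ with the following property. Algorithm 5 with $\alpha_n\equiv\alpha$ keeps $\lambda_n=\lambda_1$, the sequences $\{w_n\}$ and $\{y_n\}$ have period four, and neither $\{x_n\}$ nor $\{y_n\}$ converges.

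**Proof:** Rescaling $f$, we may assume $\lambda_1=1$. Take the data of Lemma 11 and set
$$\xi_k=\Big(\cos\frac{k\pi}2,\ \sin\frac{k\pi}2\Big),\qquad\sigma_k=\xi_k-\frac{\xi_k-\xi_{k+1}}{h_k}.$$
For $K>0$ and $0<\eta\le1$, prescribe eight triples in $\mathbb R^4\times\mathbb R^2$:

| Point | Gradient | Value |
|---|---|---|
| $\hat y_k=(y_k,0)$ | $(r_k,\ K\eta^{-1}\xi_k)$ | $\varphi_k$ |
| $\hat w_k=(w_k,\eta\xi_k)$ | $(d_k,\ K\eta^{-1}\xi_k+\eta\sigma_k)$ | $\varphi_k+K+\lVert d_k\rVert^2-\frac12\langle e_k,d_k\rangle$ |

We check the hypothesis of Lemma 4. Let $D(a,b)$ be the prescribed value at $a$ minus the prescribed affine approximation based at $b$, evaluated at $a$. Then
$$\begin{aligned}
D(\hat y_j,\hat y_k)&=\varphi_j-\varphi_k-\langle r_k,y_j-y_k\rangle,\\
D(\hat y_j,\hat w_k)&=\varphi_j-\varphi_k-\langle d_k,y_j-y_k\rangle+\tfrac12\langle e_k,d_k\rangle+O(\eta^2),\\
D(\hat w_k,\hat y_k)&=\tfrac12\langle e_k,d_k\rangle.
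\end{aligned}$$
For $j\ne k$, both $D(\hat w_j,\hat y_k)$ and $D(\hat w_j,\hat w_k)$ equal $K(1-\langle\xi_j,\xi_k\rangle)+O(1)$, and $\langle\xi_j,\xi_k\rangle\le0$. The implied constants do not depend on $K$ or $\eta$.

By properties 2 and 3, $D$ is therefore positive on all pairs of distinct triples when $K$ is large and $\eta$ is small. We also take $\eta$ so small that
$$\|(e_k,\eta\sigma_k)\|<\mu\|(d_k,\eta\xi_k)\|\qquad\text{for all }k.\tag{15}$$

Let $f$ be given by Lemma 4, and let $g$ be the indicator function of $\mathbb R^4\times\{0\}$. Conditions 1 and 2 hold. With stepsize 1,
$$\operatorname{prox}_g(\hat w_k-\nabla f(\hat w_k))=(w_k-d_k,0)=\hat y_k,\qquad\nabla f(\hat w_k)-\nabla f(\hat y_k)=(e_k,\eta\sigma_k).$$
By (15), the stepsize is not reduced. By (5), the next base point is
$$\hat w_k-h_k\big(r_k,\ \eta(\xi_k-\sigma_k)\big)=(w_{k+1},\eta\xi_{k+1})=\hat w_{k+1}.$$
Starting from $x_0=x_1=\hat w_1$, the algorithm therefore runs through this cycle forever. The even iterates alternate between the distinct points $\hat w_2$ and $\hat w_4$. The four points $\hat y_k$ are distinct by property 3. ∎

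**Corollary 13.** Fix $\mu\in(0,1)$ and $\lambda_1>0$. Algorithm 5 converges weakly for all problems satisfying Conditions 1 and 2, all starting points and all sequences $\alpha_n\in[0,\alpha]$ if and only if $\alpha\le\alpha^*(\mu)$.

**Remark 3:** We have $\alpha^*(\mu)\to0$ as $\mu\to1$, and this collapse is caused by the self-adaptive rule. Indeed, if $\lambda_1L\le1$, then (6) gives $\langle r_n,d_n\rangle\ge\|r_n\|^2$. By (9), $\|w_n-p\|^2$ then decreases by at least $h_n(2-h_n)\|r_n\|^2$ at each step. Since $\|r_n\|\ge(1-\mu-o(1))\|d_n\|$, Lemma 7 gives convergence for every $\alpha<1$.

On the other hand, $\alpha^*(\mu)<1$ whenever $\mu^2>3/8$. For $\alpha^*(\mu)<\alpha<1$, the problem of Theorem 12 is thus solved with any stepsize at most $1/L$, but the self-adaptive rule accepts a larger stepsize and cycles.

## 5. Application to image restoration problem

The image restoration model of [1] is
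$$\min_x\ \tfrac12\|Ax-b\|^2+\sigma\|x\|_1,\tag{16}$$
where $A$ now denotes the blurring operator, $b$ is the observed image and $\sigma>0$. The next theorem covers any bounded linear $A$ and any regularizer $g$. It places no restriction on $\lambda_1$.

**Theorem 14.** Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ is a bounded linear operator from $H$ to a real Hilbert space. Assume Conditions 1 and 2, and let $\mu\in(0,1)$ and $\lambda_1>0$ be arbitrary.

1. If $0\le\alpha_n\le\alpha<2$, then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 5 converge weakly to the same minimizer, and
$$F(y_n)-F^*=o(1/n),\qquad\|w_n-y_n\|^2=o(1/n).$$
2. For each $\alpha\ge2$, there are an instance of (16) in $\mathbb R^2$ and starting points for which Algorithm 5 with $\alpha_n\equiv\alpha$ does not converge.

**Proof:** *Part 1.* Recall that $\lambda=\lim\lambda_n$, and put
$$Q=\lambda A^*A,\qquad M=I-Q,\qquad C_n=h_nM-I,$$
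$$E_n=2\lambda(F(y_n)-F^*)+\langle Md_n,d_n\rangle.$$
The operator $M$ need not be positive semidefinite. However, $\lambda\le\lambda_{n+1}$ and the stepsize rule give $\|Qd_n\|\le\mu\|d_n\|$. Hence
$$\|Md_n\|\ge(1-\mu)\|d_n\|,\qquad E_n\ge2\lambda(F(y_n)-F^*)+(1-\mu)\|d_n\|^2.\tag{17}$$

Let $z=y_n-y_{n+1}=d_{n+1}-d_n+h_nr_n$. Since $f$ is quadratic, the proof of (7) gives the stronger inequality
$$F(y_n)-F(y_{n+1})\ge\lambda_{n+1}^{-1}\langle r_{n+1},z\rangle+\tfrac12\|Az\|^2.$$
We also have $\|r_n-Md_n\|=o(1)\|d_n\|$. Up to an error $o(1)\Delta_n$, we may therefore replace $\lambda_{n+1}$ by $\lambda$, $r_{n+1}$ by $Md_{n+1}$, and $z$ by $\tilde z=d_{n+1}+C_nd_n$. This gives
$$\begin{aligned}E_n-E_{n+1}&\ge2\langle Md_{n+1},\tilde z\rangle+\langle Q\tilde z,\tilde z\rangle+\langle Md_n,d_n\rangle-\langle Md_{n+1},d_{n+1}\rangle-o(1)\Delta_n\\&=T_n-o(1)\Delta_n,\end{aligned}\tag{18}$$
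where
$$T_n=\|\tilde z\|^2+\langle M(I-C_n^2)d_n,d_n\rangle.\tag{19}$$
Expanding with $M+Q=I$ gives a second expression:
$$\begin{aligned}T_n={}&\|Md_n\|^2+\|Md_{n+1}\|^2+2(h_n-1)\langle Md_n,Md_{n+1}\rangle\\&+\langle Q\tilde z,\tilde z\rangle+\langle QM(d_n-d_{n+1}),d_n-d_{n+1}\rangle.\end{aligned}\tag{20}$$

Let $P$ be the spectral projection of $Q$ for the interval $[0,1]$. Set $a_n=PMd_n$ and $a_n'=(I-P)Md_n$. All the operators above commute with $P$, so $T_n$ splits into two parts.

On the range of $P$ we use (20), where $Q$ and $QM$ are positive semidefinite. On the kernel of $P$ we use (19). There $M\le0$, so
$$M(I-C_n^2)=h_nM^2(2I-h_nM)\ge2M^2.$$
Combining the two parts,
$$T_n\ge2\|a_n'\|^2+\big(\|a_n\|^2+\|a_{n+1}\|^2\big)\cdot\begin{cases}1,&n\text{ odd},\\1-\alpha,&n\text{ even}.\end{cases}$$

Let $k$ be odd and $l>k$ even, and sum (18) over $k\le n<l$. The terms $\|a_k\|^2$ and $\|a_l\|^2$ have coefficient 1, and each intermediate $\|a_n\|^2$ has coefficient $2-\alpha$. Put $\delta=(1-\mu)^2\min\{1,2-\alpha\}>0$. By (17),
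$$E_k-E_l\ge\delta\sum_{n=k}^{l-1}\|d_n\|^2-\epsilon_k\sum_{n=k}^{l}\|d_n\|^2,$$
where $\epsilon_k\to0$ does not depend on $l$. For large $k$, the error terms can be absorbed using $E_l\ge(1-\mu)\|d_l\|^2$, and we get
$$E_k\ge\frac12E_l+\frac\delta2\sum_{n=k}^{l-1}\|d_n\|^2.\tag{21}$$
Thus $\sum\|d_n\|^2<\infty$. Lemma 7 gives weak convergence and also $\sum E_n<\infty$.

For large even $l$, (21) shows that $E_l\le2E_k$ for every odd $k\in[l/2,l)$. Averaging over these $k$ gives $E_l=o(1/l)$.

Finally, (19) gives $T_n\ge\frac12\|d_{n+1}\|^2-O(\|d_n\|^2)$. By (18) and (17), $E_{n+1}=O(E_n)$. Hence $E_n=o(1/n)$ along all indices, and (17) gives both rates.

*Part 2.* Take $A(s,t)=(0,t)$, $b=0$ and $\sigma=1/\lambda_1$, and start from $x_0=x_1=(1+\alpha/2,\,0)$. The iterates stay on the first axis, where $\nabla f=0$, so $\lambda_n=\lambda_1$. Since $\alpha/2\ge1$, their first coordinates are
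$$w_1=1+\frac\alpha2,\qquad x_2=w_2=\frac\alpha2,\qquad x_3=\frac\alpha2-1,\qquad w_3=-1-\frac\alpha2.$$
By symmetry, $x_{2n}=((-1)^{n+1}\alpha/2,\,0)$ for all $n\ge1$, which does not converge. ∎

## 6. Conclusion

We have determined the admissible inertia of the self-adaptive alternating inertial forward-backward-forward algorithm in both applications considered in [1]. For composite convex minimization it is exactly $\alpha\le\alpha^*(\mu)$, a bound that decreases from 2 to 0 as $\mu$ runs through $(0,1)$. For regularized least squares it is exactly $\alpha<2$ for every $\mu$, so in image restoration the inertia and the stepsize parameter can be chosen independently.

We have not determined the exact threshold for non-quadratic $f$ under the additional assumption $\lambda_1L\le1$. By Theorem 10, Remark 3 and the last example (with $A=0$), it lies between $\max\{1,\alpha^*(\mu)\}$ and 2.
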